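# ALL-LENGTH RECORD-EDIT ROBUSTNESS OF FINITE-STATE RULES IS ACKERMANN-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit rule is written once and then applied to records of many lengths, with damage budgets that may grow with the record. We determine the complexity of certifying such a rule at all lengths, when a finite automaton labels the worlds, admissible records form a regular language, and linear arithmetic relates the budgets to the length. The lengths at which a prescribed report change is possible form a computable, eventually periodic set. Deciding whether this set is empty is Ackermann-complete, like Petri net reachability. The key observation is that a corruption distance lets every transition read every symbol at finite cost. Gaps between distances then behave as counters that never need a zero test. The same argument decides equivalence and containment for min-plus automata whose transition graph does not depend on the input letter; both problems are undecidable without this restriction. Limits of normalized distances form a finite union of rational polytopes. In particular, the covering radius of every nonempty sofic shift is rational and computable, which was known for primitive shifts. Choosing protected fields from a designated eligible set is NP-complete for one fixed rule at a given length, and undecidable across lengths when the rule is part of the input.

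## 1 INTRODUCTION

An audit rule turns a possibly damaged record into a report. In the model of Anonymous (2027), called the *source paper* below, the report lists the labels of all worlds within a damage budget of the record. A missing field and a wrong field each cost one. The source paper finds the cheapest report-changing edit of one record by dynamic programming over distance profiles. It runs this algorithm on finite automata unrolled to lengths between 8 and 512. Anyone deploying such a rule needs a guarantee for every admissible record of every length. We ask whether that guarantee can be decided.

Constant budgets cause no difficulty, because truncated distances fit in a finite automaton. When budgets grow with the length, the distances are unbounded. They are computed by min-plus automata, whose comparison is undecidable in general (Krob, 1994).

Even small rules can count. A binary word of length $r$ has Hamming distance at least $r/2$ from every length-$r$ word in $0^*1^*$ exactly when it is balanced and no prefix has more zeros than ones. Table 1 shows the counter behind this condition.

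Table 1: Distances from $110100$ to the words of $0^*1^*$ trace a nonnegative counter.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Distance to $0^t1^{6-t}$ | 3 | 4 | 5 | 4 | 5 | 4 | 3 |
| Ones minus zeros in the first $t$ fields | 0 | 1 | 2 | 1 | 2 | 1 | 0 |

Our insight is that counters of this kind describe every finite-state rule. The end of a candidate world can be rewritten at bounded cost, whatever the record says. The distance to a downstream state therefore never exceeds the distance to an upstream state by more than a constant. After a shift, each such gap is a nonnegative counter. Certifying that a label is excluded only requires tests that these counters are *large enough*, and a Petri net can perform such tests.

This *counter normal form* gives decidability. A converse simulation gives the matching lower bound, even for an undamaged initial record with all fields editable. Relaxing the normal form to flows yields rational asymptotics. The simulation also shows that a narrow program does not make field protection tractable.

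## 2 RELATED WORK

**Record edits and explanation queries.** The record model and distance profiles come from the source paper. Its Theorem 4 computes the first nonempty report-change radius on a width-$w$ program in $O(rw(r+2)^w)$ operations, with better bounds for small budgets. Like explanation algorithms for decision diagrams (Ordyniak et al., 2024), it fixes the number of fields. We quantify over that number, and also show that the dependence on $w$ cannot be made fixed-parameter tractable unless FPT $=$ W[1].

**Comparing min-plus automata.** Equivalence and containment are undecidable (Krob, 1994; Almagor et al., 2022). Equivalence is decidable for finitely ambiguous automata (Hashiguchi et al., 2002). Our restriction puts no bound on ambiguity. We know of no earlier connection between this class, or Hamming distances to regular languages, and Petri net reachability. Our lower-bound certificates are the usual dual potentials for shortest paths; the new step is to maintain them without zero tests.

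**Covering radii and repair rates.** Elimelech et al. (2024) introduced the covering radius of a constrained system. Meyerovitch & Young (2026) proved it rational and computable for primitive sofic shifts. Benedikt et al. (2014) computed the worst asymptotic edit cost per character between regular languages. We borrow their idea of treating each strongly connected component with finite memory and then mixing cycles by linear programming. Theorem 4 describes the joint limits of several distances, and Corollary 2 removes primitivity.

**Invalid computations.** The protection lower bounds use the classical observation that one counter can detect an error in a computation history (Baker & Book, 1974).

## 3 RECORD MODEL AND ALL-LENGTH QUERIES

A *rule* is a complete deterministic automaton over $\{0,1\}$ with $w$ states, each with output $\bot$, $0$ or $1$. Let $L_\ell$ be the set of words with output $\ell$. These are the worlds labeled $\ell$. For a record $o\in\{\mathtt M,0,1\}^r$, where $\mathtt M$ means missing, put

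$$d(v,o)=|\{j:o_j\ne v_j\}|,\qquad D_\ell(o)=\min_{v\in L_\ell,\ |v|=r}d(v,o),\qquad G_b(o)=\{\ell\in\{0,1\}:D_\ell(o)\le b\}.$$

An empty minimum is $\infty$. The set $G_b(o)$ is the report under filtering budget $b$. An edit of a center $o_0$ may change only fields in $E\subseteq[r]$, and its cost $\delta(o_0,o)$ is the number of changed fields. Protecting $P$ removes $P$ from $E$.

A *specification* consists of a rule, a regular language of admissible pairs $(o_0,E)$ written field by field, a Presburger formula $\beta(r,a,b)$, and reports $T_0,T\subseteq\{0,1\}$. A length $r\ge1$ is *vulnerable* if there are an admissible pair of that length, nonnegative integer budgets satisfying $\beta$, and an edit $o$ with

$$G_b(o_0)=T_0,\qquad G_b(o)=T,\qquad \delta(o_0,o)\le a. \tag{1}$$

Our lower bounds use the *standard query*

$$4\mid r,\qquad o_0=0^r,\qquad a=r/2,\qquad b=3r/4-1,\qquad T_0=\{0,1\},\qquad T=\{1\}. \tag{2}$$

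All unprotected fields are editable, and a successful edit is a *resolution*. Since $a\le b$, a factual world $0^r$ stays compatible under every allowed edit. This is the source paper's regime of cumulative validity.

For a language $L$, let $d(x,L)$ be the least Hamming distance from $x$ to a word of $L$ of the same length. The *covering radius* is $R_L(r)=\max_{|x|=r}d(x,L)$.

**Counter systems.** A *vector addition system with states* (VASS) is a finite directed multigraph with an initial state, a final state, and an integer vector on each transition. A run starts in the initial state with all counters zero, adds the vectors along a walk, and keeps every counter nonnegative. It is *accepting* if it ends in the final state with all counters zero. A *Petri set* is the set of $z\in\mathbb N^k$ such that some run of a given VASS ends in the final state with counters $(z,0,\dots,0)$.

*Elementary time* means time bounded by a tower of exponentials of fixed height. We use three published results.

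- **(F1)** Deciding whether a VASS has an accepting run is Ackermann-complete, that is, complete for the class $\mathbf F_\omega$ of Schmitz (2016) under primitive recursive reductions. In particular, it is decidable but has no primitive recursive algorithm. Decidability is due to Mayr (1984), the upper bound to Leroux & Schmitz (2019), and hardness to Czerwiński & Orlikowski (2021) and Leroux (2021).
- **(F2)** A Presburger-definable subset of $\mathbb N^k$ is a finite union of sets $z_0+\mathbb Nz_1+\dots+\mathbb Nz_h$ with $z_i\in\mathbb N^k$ (Ginsburg & Spanier, 1966). This form is computable in elementary time (see Haase, 2018).
- **(F3)** Petri net languages over one letter are effectively regular (Hauschildt & Jantzen, 1994). Thus Petri subsets of $\mathbb N$ are effectively eventually periodic.

## 4 DISTANCE STRUCTURE AND COMPUTATIONAL BOUNDARIES

We first translate distances into counters and then counters into reports. Together, the two translations determine the complexity of all-length certification. A relaxation of the first describes long records.

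### 4.1 A COUNTER NORMAL FORM

A *common-support automaton* over an alphabet $\Sigma$ has a finite directed graph $(Q,\Delta)$, sets $I,F\subseteq Q$, and costs $c:\Sigma\times\Delta\to\mathbb N$. It computes

$$f(x)=\min\Big\{\sum_{t=1}^{|x|}c(x_t,q_{t-1},q_t):\ q_0\in I,\ (q_{t-1},q_t)\in\Delta,\ q_{|x|}\in F\Big\}.$$

This is a min-plus automaton in which letters affect the costs of transitions but not their availability.

Each $D_\ell$ has this form. Use the graph of the rule, and charge zero if the symbol labels a transition from $q$ to $q'$ and one otherwise. Hamming distance to any regular language is handled in the same way. So is the Levenshtein distance of a nonempty word: let $\Delta$ be reachability, and charge the least edit distance from the symbol to a word leading from $q$ to $q'$.

**Theorem 1 (Counter normal form).** *Let $f_1,\dots,f_k$ be given by common-support automata, and let $K\subseteq\Sigma^*$ be regular. Then*

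$$V=\{(|x|,f_1(x),\dots,f_k(x)):\ x\in K,\ \text{all } f_i(x)<\infty\} \tag{3}$$

*is a Petri set. A VASS for it can be constructed in elementary time.*

**Why no zero test is needed.** Updating an exact profile requires knowing which predecessor attains a minimum, which would require a zero test. The VASS instead guesses a profile that may be too small, together with a walk whose cost may be too large. A final comparison forces both estimates of $f_i(x)$ to be exact (Appendix A).

### 4.2 REPORTS SIMULATE COUNTERS

For the converse, let each VASS transition $\tau$ carry a subset $\mathrm{lab}(\tau)$ of a finite alphabet $\Lambda$. Protected fields will constrain these sets.

**Theorem 2 (Simulation by resolutions).** *From such a VASS one can construct, in elementary time, a rule, a block length $B$ divisible by four, and a distinct offset within a block for each $\sigma\in\Lambda$. Write $(t,\sigma)$ for the field at that offset in block $t$. The standard query has the following properties.*

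1. *The only label-one world of length $r$ is $0^r$, and the initial report is $\{0,1\}$.*
2. *If $B\nmid r$, there is no resolution.*
3. *If $r=Bn$ and $P\subseteq[n]\times\Lambda$ is protected, a resolution exists exactly when some accepting run $\tau_1\cdots\tau_n$ has $\sigma\in\mathrm{lab}(\tau_t)$ for every $(t,\sigma)\in P$.*

Each label-zero world imposes one linear inequality on the erased fields. Regular families of these inequalities enforce the control flow and counter constraints of a run (Appendix B.1).

### 4.3 THE COMPLEXITY OF ALL-LENGTH CERTIFICATION

**Theorem 3 (Ackermann-completeness).** *The vulnerable lengths of a specification form an eventually periodic set that can be computed from the specification. Deciding whether this set is empty is Ackermann-complete. Hardness holds for the standard query with all fields editable. For that query, the least vulnerable length, when it exists, has no primitive recursive upper bound in $w$.*

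Checking lengths one at a time up to a primitive recursive cutoff in the width therefore cannot certify every rule. The proof also classifies two problems that do not mention audits.

**Corollary 1 (Covering radii and min-plus comparison).** *The following problems are Ackermann-complete.*

1. *Given a deterministic automaton for $L\subseteq\{0,1\}^*$, decide whether $R_L(r)<r/2$ for every $r\ge1$.*
2. *Given common-support automata for $f$ and $g$, decide whether $f\le g$ on all nonempty words. The same holds for $f=g$.*

### 4.4 NORMALIZED DISTANCES HAVE RATIONAL LIMITS

The reduction depends on differences of a single unit. Much less work is needed when errors of $o(r)$ are ignored. For $V$ as in (3), let $\Pi$ be the set of limits of $z/r$ along sequences $(r,z)\in V$ with $r\to\infty$.

**Theorem 4 (Rational limit set).** *Under the hypotheses of Theorem 1, $\Pi$ is a finite union of rational polytopes, computable in elementary time.*

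A *sofic shift* is the set of label sequences of bi-infinite walks in a finite labeled graph.

**Corollary 2 (Covering radius of every sofic shift).** *Let $L$ be the set of finite factors of a nonempty sofic shift over a finite alphabet. Then $\lim_{r\to\infty}R_L(r)/r$ is rational and can be computed from any presenting graph.*

Components cannot be treated separately. The binary languages $0^*$ and $1^*$ each have normalized radius one, while their union has normalized radius one half. Appendix C optimizes over all components at once.

**Budgets with a margin.** Suppose both labels occur at every length, and let $a=\lfloor\bar ar\rfloor$ and $b=\lfloor\bar br\rfloor$ for rational rates $\bar a,\bar b$. Condition (1) is a list of inequalities on five distances. Divide them by $r$. If a point of $\Pi$ satisfies all of them strictly, infinitely many lengths are vulnerable. If no point satisfies their weak forms, compactness shows that only finitely many are. Theorem 3 settles the boundary case and locates the exceptions.

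## 5 COMPUTING PROTECTIONS AND RADII

A protection must defeat every edit, which adds a quantifier alternation. We allow the input to designate which fields are *eligible* for protection.

**Theorem 5 (Protection boundaries).** *Consider the standard query.*

1. *There is one fixed rule for which the following problem is NP-complete: given $r$ in unary, a set of eligible fields and an integer $k$, can protecting at most $k$ eligible fields block every resolution?*
2. *The following problem is undecidable: given a rule, a block length $B$ divisible by four, and a set of eligible offsets within a block, is there an $n\ge1$ for which protecting at most $n$ eligible fields blocks every resolution at length $Bn$?*

The simulation also explains the exponent in the source paper's algorithm.

**Proposition 1 (Hardness in width alone).** *Given a rule, $r$ in unary and a protected set, deciding whether the standard query has a resolution is W[1]-hard parameterized by $w$.*

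Appendix D proves both statements. Table 2 collects the boundaries.

Table 2: Complexity of the standard query for finite-state rules.

| Task | Given length | Some length, rule in the input |
|---|---|---|
| Does a resolution exist? | Polynomial for fixed $w$ (source paper); W[1]-hard in $w$, given a protected set | Ackermann-complete |
| Does a small eligible protection exist? | NP-complete for one fixed rule | Undecidable |

## 6 CONCLUSION

Corruption distances to finite-state rules can be certified by counters without zero tests, and they can simulate any system of such counters. All-length robustness is therefore decidable and Ackermann-complete, while its first-order behavior is polyhedral. The Ackermann lower bound lets the width grow, and the protection lower bounds restrict which fields are eligible. We do not classify all-length certification at a fixed small width, or protection when every field is eligible.

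## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked, and no claim relies on experiments.

## A THE COUNTER NORMAL FORM

### A.1 Operations on Petri sets

Finite sets are Petri sets. The following standard operations preserve Petri sets and take elementary time.

- For a finite union, choose one of the systems at the start.
- To project away a coordinate, move to a fresh final state with a loop that decrements it, and require it to end at zero.
- To intersect with a Presburger set, use (F2) to guess a set $z_0+\sum_i\mathbb Nz_i$. Transfer the output to fresh counters by moving $z_0$ once and each other $z_i$ any number of times. Require the old counters to end at zero.

Projecting away every coordinate reduces emptiness to (F1).

### A.2 Bounded increments and one-sided gaps

Take the disjoint union of the $k$ automata. It has graph $(Q,\Delta)$, initial set $I$, and separate final sets $F_1,\dots,F_k$. Relations on $Q$ form a finite semigroup under composition, so some $1\le p\le2^{|Q|^2}$ satisfies

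$$\Delta^{2p}=\Delta^p. \tag{4}$$

Let $C$ be $p$ times the largest cost.

Words shorter than $p$ contribute finitely many points to $V$. Factor every other word into blocks as $x=u_0u_1\cdots u_n$, where $p\le|u_0|<2p$ and $|u_t|=p$ for $t\ge1$. There are finitely many choices of $u_0$, and we fix one.

Let $\phi_t(q)$ be the least cost of a walk from $I$ to $q$ reading $u_0\cdots u_t$. Common support and (4) imply that $\phi_t$ is finite on the same set $U$ for every $t\ge0$, whatever the later blocks are. Discard $u_0$ if some $F_i\cap U$ is empty.

Put $J=\Delta^p\cap U^2$, which is a transitive relation. For $(q,q')\in J$ and $u\in\Sigma^p$, let $c_u(q,q')\in[0,C]$ be the least cost of a walk from $q$ to $q'$ reading $u$. Then

$$\phi_t(q')=\min_{q:(q,q')\in J}\{\phi_{t-1}(q)+c_{u_t}(q,q')\},\qquad f_i(x)=\min_{q\in F_i\cap U}\phi_n(q). \tag{5}$$

**Lemma 1 (Profile bounds).** *For $(q,q')\in J$ and $t\ge0$, we have $\phi_t(q')\le\phi_t(q)+C$. For $q\in U$ and $t\ge1$, we have $|\phi_t(q)-\phi_{t-1}(q)|\le2C$.*

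*Proof.* Take a walk attaining $\phi_t(q)$, and let $q''$ be its state $p$ steps before the end. If $(q,q')\in J$, then $(q'',q')\in\Delta^{2p}=\Delta^p$. Replace the last $p$ steps by a walk from $q''$ to $q'$. Common support makes this walk available on the same letters, at cost at most $C$. This proves the first claim.

For the second claim, (5) gives a predecessor $q^-$ of $q$ with

$$\phi_t(q)\ge\phi_{t-1}(q^-)\ge\phi_{t-1}(q)-C.$$

In the other direction, (4) lets us replace the last $p$ steps of a walk attaining $\phi_{t-1}(q)$ by $2p$ steps with the same endpoints. Hence $\phi_t(q)\le\phi_{t-1}(q)+2C$. □

### A.3 The counter system

*Proof of Theorem 1.* By Appendix A.1, it suffices to treat the fixed first block $u_0$.

*Storage.* The finite control stores the state of a deterministic automaton for $K$ and endpoints $q_1,\dots,q_k\in U$ of $k$ witness walks. The counters store the length, the witness costs $z_1,\dots,z_k$, a guessed profile $\psi\in\mathbb N^U$, and the gaps

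$$g(q,q')=\psi(q)-\psi(q')+C\qquad\text{for }(q,q')\in J. \tag{6}$$

An initial transition reads $u_0$, guesses the endpoints, and sets the length to $|u_0|$, $\psi$ to $\phi_0$ and $z_i$ to $\phi_0(q_i)$. It sets the gaps by (6). They are nonnegative by Lemma 1.

*Steps.* A step chooses a block $u\in\Sigma^p$, an increment $\theta\in\{-2C,\dots,2C\}^U$, and new endpoints $q_i'$ with $(q_i,q_i')\in J$. It first tests

$$g(q,q')\ge C+\theta(q')-c_u(q,q')\qquad\text{for all }(q,q')\in J. \tag{7}$$

Each right-hand side is a constant of the step. A VASS performs the test by subtracting the positive part of that constant and then adding it back.

The step then adds $\theta$ to $\psi$, adds $\theta(q)-\theta(q')$ to $g(q,q')$, adds $c_u(q_i,q_i')$ to $z_i$, and adds $p$ to the length. It updates the control accordingly. Equation (6) remains true. If $\psi_t$ is the guessed profile after $t$ steps, then (7) is equivalent to

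$$\psi_t(q')\le\psi_{t-1}(q)+c_{u_t}(q,q'). \tag{8}$$

*Output.* The system may stop when the word read belongs to $K$ and $q_i\in F_i$ for every $i$. Intersect the resulting set of counter vectors with the conditions

$$z_i\le\psi(q)\qquad\text{for all }i\text{ and all }q\in F_i\cap U, \tag{9}$$

and project onto the length and $z_1,\dots,z_k$. The result is a Petri set.

*Soundness.* Induction using (5) and (8) gives $\psi_t\le\phi_t$. Each $z_i$ is the cost of a walk from $I$ to $F_i$. Thus

$$f_i(x)\le z_i\le\min_{F_i\cap U}\psi_n\le\min_{F_i\cap U}\phi_n=f_i(x),$$

and the output lies in $V$.

*Completeness.* Given $x\in K$ with first block $u_0$, choose optimal witness walks and $\psi_t=\phi_t$. Lemma 1 shows that the increments are permitted and the gaps stay nonnegative. Equation (5) gives (8) and (9).

The numbers of first blocks, control states and steps are at most doubly exponential in a polynomial of the input size. The construction is therefore elementary. □

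## B SIMULATION AND COMPLETENESS

### B.1 From runs to resolutions

*Proof of Theorem 2.* We translate runs into integer inequalities, then sign inequalities, then Hamming distances, and finally erasures.

*Step 1: integer inequalities.* A *row* is a word $\gamma_1\cdots\gamma_n$ of integer-valued functions on transitions. A sequence $\tau_1\cdots\tau_n$ satisfies the row if $\sum_t\gamma_t(\tau_t)\ge0$.

Let $\mathsf{from}_\kappa$ and $\mathsf{to}_\kappa$ be the indicators that a transition leaves or enters state $\kappa$. Let $e_i$ be its effect on counter $i$, and let $\mathbf 0$ be the zero function. With initial state $\iota$ and final state $\omega$, take the regular families of rows

$$(\mathsf{from}_\iota-1)\,\mathbf 0^*,\qquad \mathbf 0^*(\mathsf{to}_\omega-1),\qquad \mathbf 0^*(-\mathsf{to}_\kappa)(\mathsf{from}_\kappa)\,\mathbf 0^*,\qquad e_i^+\mathbf 0^*,\qquad(-e_i)^+,$$

for all $\kappa$ and $i$. The first three families say that the sequence is a walk from $\iota$ to $\omega$. The fourth keeps every counter nonnegative, and the fifth then forces it to end at zero. A nonempty sequence therefore satisfies all rows of its length exactly when it is an accepting run.

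*Step 2: sign inequalities.* Let $\Gamma$ be the finite set of functions used above, and let $W\ge1$ bound their absolute values. Encode $\tau$ by $m=2W|\Gamma|+|\Lambda|$ *data* signs followed by $m$ *constant* signs equal to $+1$.

For each $\gamma\in\Gamma$, the data contain a group of $2W$ signs. Its first $W+\gamma(\tau)$ signs are $+1$ and the rest are $-1$, so the group sums to $2\gamma(\tau)$. For each $\sigma\in\Lambda$, the data also contain a *flag*, which is $+1$ exactly when $\sigma\in\mathrm{lab}(\tau)$.

Let $\mathcal A\subseteq\{-1,0,1\}^+$ be the regular language of the following coefficient words. Unspecified entries are zero.

- (a) Every nonempty all-zero word.
- (b) At lengths not divisible by $2m$, the two words whose first entry is $1$ or $-1$.
- (c) At lengths divisible by $2m$, every word with a single $1$ at a constant position.
- (d) At lengths divisible by $2m$, for each $y\in\{\pm1\}^m$ that is not the data of a transition, every word with $-y$ on the data of one block and $1$ on the first $m-2$ constants of that block.
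- (e) Every row from Step 1, with each $\gamma$ replaced by the block that has ones on the group of $\gamma$.

Call a nonempty sign word $\xi$ *feasible* if $\langle\alpha,\xi\rangle\ge0$ for all $\alpha\in\mathcal A$ of its length. Family (b) forces whole blocks, and (c) forces the constants. A word in (d) then imposes $\langle y,\text{data}\rangle\le m-2$, which excludes exactly the pattern $y$. For a word in (e), the inner product is twice the row sum. Thus the feasible words are exactly the encodings of nonempty accepting runs.

*Step 3: Hamming distances.* Apply to $\mathcal A$ the substitution

$$1\mapsto00,\qquad-1\mapsto11,\qquad0\mapsto\{01,10\},$$

and add all binary words of odd length. Call the resulting regular language $L$. *Double* a sign word by replacing $+1$ with $11$ and $-1$ with $00$.

Words of odd length have distance zero from $L$. Let $x$ have length $2s>0$, and split it into $s$ pairs. If some pair is unequal, family (a) gives $d(x,L)\le s-1$. Otherwise $x$ doubles a sign word $\xi$. Its $j$th pair has distance $1+\alpha_j\xi_j$ from every substitute for $\alpha_j$, so

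$$d(x,L)=s+\min_{\alpha\in\mathcal A,\ |\alpha|=s}\langle\alpha,\xi\rangle.$$

Consequently, for nonempty $x$,

$$d(x,L)\ge|x|/2\iff x\text{ doubles the encoding of an accepting run.} \tag{10}$$

*Step 4: erasures.* Define morphisms by $h(1)=\bar h(0)=10$ and $h(0)=\bar h(1)=01$. The number of positions where $h(x)$ and $\bar h(y)$ are both one is the Hamming distance between $x$ and $y$. With $Y=\{1100,0011\}$, set

$$L_1=0^+,\qquad L_0=\bar h(L)\ \cup\ Y^+\ \cup\ 11Y^*00\ \cup\ 00Y^*11.$$

These languages are regular and disjoint, so determinization gives a rule. Every construction so far takes elementary time.

Let $r=4s$, so that $a=2s$ and $b=3s-1$. Identify a world with its set of ones. Every label-zero world has $2s\le b$ ones, and such worlds exist. This proves property 1.

The world $0^r$ survives every allowed edit. Replacing a newly written one by $\mathtt M$ preserves the set of changed fields and decreases no distance; this is the deletion argument of the source paper's Corollary 1. It therefore suffices to consider erasing a set $S$ with $|S|\le2s$. Such an edit is a resolution exactly when

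$$|S\cup v|\ge3s\qquad\text{for every }v\in L_0\text{ of length }4s. \tag{11}$$

Suppose (11) holds. Adding its instances for two complementary words of $Y^s$ gives $4s+|S|\ge6s$, so $|S|=2s$. For sets of this size, (11) says that the retained set $X=[r]\setminus S$ satisfies $|X\cap v|\ge s$.

Let $k_1,\dots,k_{2s}$ count the retained fields in consecutive pairs. Their sum is $2s$. The family $Y^s$ gives

$$\sum_{i=1}^s\min(k_{2i-1},k_{2i})\ge s,$$

which forces $k_{2i-1}=k_{2i}$. The last two families in $L_0$ give

$$\min(k_1,k_{2s})+\sum_{i=1}^{s-1}\min(k_{2i},k_{2i+1})\ge s,$$

which forces $k_{2i}=k_{2i+1}$. Hence every $k_i$ is one, and $X=h(x)$ for some $x\in\{0,1\}^{2s}$.

Conversely, every set $h(x)$ has size $2s$ and meets each word of these three families in exactly $s$ fields. The remaining family $\bar h(L)$ imposes $d(x,L)\ge s$. By (10), the successful erasure sets correspond exactly to encodings of accepting runs.

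A transition occupies $2m$ signs and hence $B=8m$ fields. This proves property 2. The sign $+1$ has retention pattern $1010$, and $-1$ has pattern $0101$. Let $(t,\sigma)$ be the first of the four fields representing flag $\sigma$ in block $t$. This field is unchanged exactly when $\sigma\in\mathrm{lab}(\tau_t)$, which proves property 3. □

### B.2 Complexity consequences

*Proof of Theorem 3.* Write a triple $(o_0,E,o)$ as a word of columns. The triples for which $(o_0,E)$ is admissible and $o$ agrees with $o_0$ outside $E$ form a regular language. The five functions

$$D_0(o_0),\quad D_1(o_0),\quad D_0(o),\quad D_1(o),\quad\delta(o_0,o)$$

have common-support automata over the column alphabet. The last needs only one state.

The value $D_\ell$ is infinite exactly when $L_\ell$ has no word of length $r$, which is a regular condition. Split into the four resulting cases. In each case, omit the infinite functions and treat their labels as absent from both reports.

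Theorem 1 gives a Petri set of the remaining values. The existence of $a,b$ satisfying $\beta$ and (1), together with $r\ge1$, is a Presburger condition on those values. Intersecting, projecting onto $r$, and taking the union over the cases shows that the vulnerable lengths form a Petri set. The construction is elementary. Now (F3) gives effective eventual periodicity, and (F1) gives the upper bound.

For hardness, take a VASS with distinct initial and final states, so that every accepting run is nonempty. Apply Theorem 2 with $\Lambda=P=\varnothing$. Some length is vulnerable exactly when the VASS has an accepting run. If the least vulnerable length had a primitive recursive bound in $w$, exhaustive search would decide this in primitive recursive time, contrary to (F1). □

*Proof of Corollary 1.* For the upper bounds, first check the regular sets of lengths at which a function is infinite. At the other positive lengths, apply Theorem 1 and intersect with the violating inequality, namely $2d(x,L)\ge|x|$ or $f(x)>g(x)$. Equality is two containments.

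Equation (10) proves hardness of the first problem. For containment, take $f(x)=2d(x,L)$ and $g(x)=|x|-1$. A two-state common-support automaton computes $g$ on nonempty words. For equality, compare $f$ with $\min(f,g)$, which is computed by the disjoint union of the two automata. □

## C RATIONAL LIMITS

*Proof of Theorem 4.* We use the notation of Appendix A. Every sequence of words with lengths tending to infinity has a subsequence with a common first block. It therefore suffices to fix $u_0$.

*A finite graph.* Call $(q,q')\in J$ *internal* if also $(q',q)\in J$, and *crossing* otherwise. By transitivity, a walk in $J$ never returns to a state that it has left by a crossing step. It has at most $|Q|$ crossing steps.

For an internal pair, $g(q,q')+g(q',q)=2C$, so both gaps lie in $[0,2C]$. Move these gaps into the finite control of the system in Appendix A.3. Keep their range restrictions and their tests (7). Drop all other tests and nonnegativity requirements.

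This gives a finite graph $\mathcal C$ with one edge per step. Its initial vertices come from the initial transitions, and its accepting vertices are those where the system may stop. An accepting path determines a word $x\in K$, integer profiles $\psi_t$ with $\psi_0=\phi_0$, and witness costs $z_i\ge f_i(x)$. Inequality (8) holds on internal pairs.

*The polytopes.* Let $Z_1,\dots,Z_h$ be the sequence of strongly connected components of $\mathcal C$ visited by some accepting path. Choose a nonnegative circulation $\lambda_j$ on the edges of each $Z_j$, so that all edge weights together sum to $1/p$.

Let $\Psi_j\in\mathbb R^U$ be the sum of the increments $\theta$ weighted by $\lambda_1+\dots+\lambda_j$, with $\Psi_0=0$. Let $\zeta\in\mathbb R^k$ be the sum of the witness costs weighted by all the circulations. Impose

$$\Psi_j(q)\ge\Psi_j(q')\quad(j\le h,\ (q,q')\in J),\qquad\zeta_i\le\Psi_h(q)\quad(i\le k,\ q\in F_i\cap U). \tag{12}$$

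These constraints define a rational polytope, possibly empty. Its image under $\zeta$ is also a rational polytope. We claim that the union of the images, over all component sequences, is the limit set for $u_0$. Enumerating the sequences and eliminating variables takes elementary time.

*Every limit lies in an image.* Take a sequence of words realizing a limit. Their true profiles and optimal witness walks give accepting paths in $\mathcal C$. Pass to a subsequence on which the component sequence is constant and all edge counts divided by $|x|$ converge.

Within each component, the counts violate flow conservation by at most one at each vertex. Their limits are therefore circulations, of total weight $1/p$. Apply Lemma 1 at the last visit to $Z_j$ and divide by $|x|$ to obtain the first condition in (12). Condition (9) gives the second. Since $z_i=f_i(x)$, the limit equals $\zeta$.

*Every image point is a limit.* The limit set is closed, and rational points are dense in a rational polytope. We may therefore assume that every $\lambda_j$ is rational. Choose a positive integer $\mu$ making each $\mu\lambda_j$ integral, and decompose $\mu\lambda_j$ into a multiset of cycles.

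For large $N$, construct an accepting path as follows. In $Z_j$, perform $N$ rounds. Each round visits the cycles of the decomposition in turn and traverses each one $N$ times. Use paths of bounded length to move between cycles and components, to start at an initial vertex, and to finish at an accepting one. Constants in the estimates below do not depend on $N$.

There are $O(N)$ connecting edges in total. Hence

$$|x|=\mu N^2+O(N),\qquad z=\mu N^2\zeta+O(N),\qquad\psi_n=\mu N^2\Psi_h+O(N).$$

Each round has length $O(N)$. Every $\psi_t$ is therefore within $O(N)$ of $\mu N^2$ times a point on some segment $[\Psi_{j-1},\Psi_j]$. The first condition in (12) holds throughout each segment, and increments are bounded. It follows that

$$\psi_t(q')\le\psi_{t-1}(q)+O(N)\qquad\text{for all }(q,q')\in J. \tag{13}$$

Let $\pi_0,\dots,\pi_n$ be the states at block boundaries of a walk attaining $f_i(x)$. Use (8) on its internal steps. Use (13) and nonnegativity of costs on its at most $|Q|$ crossing steps. Summing gives

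$$f_i(x)=\phi_0(\pi_0)+\sum_{t=1}^nc_{u_t}(\pi_{t-1},\pi_t)\ \ge\ \psi_n(\pi_n)-O(N)\ \ge\ \mu N^2\zeta_i-O(N),$$

where the last inequality uses the second condition in (12). Also $f_i(x)\le z_i$. Thus $f_i(x)/|x|\to\zeta_i$ for every $i$. □

*Proof of Corollary 2.* Delete the vertices of the presenting graph that lie on no bi-infinite walk. The labels of the remaining finite walks form $L$. This language is regular, closed under factors, and contains words of every length.

Closure under factors gives $d(xy,L)\ge d(x,L)+d(y,L)$. Hence $R_L$ is superadditive, and $R_L(r)/r$ converges by Fekete's lemma. Apply Theorem 4 to the single function $d(\cdot,L)$ with $K=\Sigma^*$. The limit is the largest point of $\Pi$, which is a computable finite union of closed intervals with rational endpoints. □

## D PROTECTION AND WIDTH LOWER BOUNDS

### D.1 Protection

A *tile system* has a finite set $\mathcal T$ of tiles, horizontal and vertical compatibility relations, and a set of permitted tiles for each of the four borders. A rectangle is *valid* if it respects all of these constraints. The standard encoding of Turing machine computations by tiles gives two facts (see van Emde Boas, 1997):

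- It is undecidable whether a given tile system has a valid rectangle.
- For one fixed tile system, it is NP-complete whether a given first row extends to a valid rectangle of a height given in unary.

*Proof of Theorem 5.* Let $\Lambda=\mathcal T\cup\{\#\}$. Call a word *valid* if it lists the rows of a valid rectangle, each followed by $\#$.

*Detecting invalid words.* A one-counter VASS reading one letter per transition can accept exactly the nonempty invalid words. Its finite control detects format errors, horizontal violations and border violations.

For the other errors, it guesses one position in each of two consecutive rows, counting $\#$ as the last symbol of a row. It increments the counter on the symbols before the first position in its row, and decrements it on the symbols before the second position in its row. The counter ends at zero exactly when the positions are in the same column. The control checks that the two symbols are vertically incompatible, with $\#$ compatible only with $\#$. This also detects unequal row lengths.

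Label a transition that reads $\sigma$ by $\{\sigma\}$. Add a separate *escape branch* that leaves the counter unchanged and accepts the label sequences

$$(\Lambda,\dots,\Lambda,\varnothing,\Lambda,\dots,\Lambda),$$

with the single $\varnothing$ in any position. Copying first and last transitions gives the combined system one initial and one final state. Apply Theorem 2.

*Blocking sets.* Let $P\subseteq[n]\times\Lambda$ have at most $n$ elements. If some $t\in[n]$ occurs in no element of $P$, the escape branch can place $\varnothing$ at $t$, so a resolution exists.

Otherwise $P$ contains exactly one letter at each position and spells a word of length $n$. The escape branch is then unavailable. The other branch has a compatible accepting run exactly when the word is invalid. Thus $P$ blocks every resolution exactly when it spells a valid word.

*The two problems.* For part 2, make every field $(t,\sigma)$ eligible. A blocking set of size at most $n$ exists for some $n$ exactly when the tile system has a valid rectangle.

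For part 1, use the fixed tile system, which gives a fixed rule. Let $n$ be the length of the listing of a rectangle with the given dimensions, and put $r=Bn$ and $k=n$. At a first-row position, make only the prescribed tile eligible. At the end of each row make only $\#$ eligible, and elsewhere make every tile eligible. This is a polynomial-time reduction.

For membership in NP, guess $P$ and apply the source paper's Theorem 4, stated in Section 2. It runs in polynomial time because $w$ is fixed. For this rule, every nonempty report change is a resolution, because the initial report is ambiguous and $0^r$ always survives. □

### D.2 Width

*Proof of Proposition 1.* We reduce from $k$-Clique, which is W[1]-hard (Downey & Fellows, 1995). Let the graph have vertices $0,\dots,N$.

The VASS has counters $c_i,\bar c_i$ for $i\in[k]$ and states $1,2,3,4$. State $1$ is both initial and final. Transitions carry singleton labels, with the following letters.

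- $\mathsf{up}_i$ increments either $c_i$ or $\bar c_i$, and $\mathsf{down}_i$ decrements either one.
- $\mathsf{pick}$ moves to any state. No other letter changes the state.
- $(j,c,\pm)$ adds $\pm1$ to counter $c$ if the state is $j$, and otherwise does nothing.

This system depends only on $k$.

The input word begins with $\mathsf{up}_1^N\cdots\mathsf{up}_k^N$, which selects vertices $c_i$ with $\bar c_i=N-c_i$. For every $i<i'$ and every ordered pair $(y,y')$ of equal or nonadjacent vertices, we need $c_i\ne y$ or $c_{i'}\ne y'$. Equivalently, one of the following four inequalities must hold:

$$c_i\ge y+1,\qquad\bar c_i\ge N-y+1,\qquad c_{i'}\ge y'+1,\qquad\bar c_{i'}\ge N-y'+1.$$

For each such requirement, append $\mathsf{pick}$ followed by four segments. If the $j$th inequality is $c\ge\nu$, the $j$th segment is $(j,c,-)^\nu(j,c,+)^\nu$. A run passes these segments exactly when its picked inequality holds, and it leaves the counters unchanged. End the word with $\mathsf{down}_1^N\cdots\mathsf{down}_k^N\,\mathsf{pick}$.

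The resulting word $\sigma_1\cdots\sigma_n$ has polynomial length. It labels an accepting run exactly when the graph has a $k$-clique. Apply Theorem 2 with $P=\{(t,\sigma_t):t\in[n]\}$. The width $w$ and the block length $B$ are computable functions of $k$, and $r=Bn$. This is a parameterized reduction. □
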